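\documentclass[12pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,cite,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Approximation of the Wiener Spiral\\ by Random Walks in Normed Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine how close the path of a random walk with $n$ independent identically distributed steps in a $d$-dimensional normed space can be to the Wiener spiral. For $d\geq2$, the infimum of the expected Gromov--Hausdorff distance over all norms and all step distributions equals $n^{-1/2}+d^{-1}\log d$, up to absolute constant factors. The lower bound needs no moment or correlation assumptions. The upper bound is attained by a compensated compound Poisson process in a polyhedral norm. In contrast, the expected distance is at least of order $d^{-1/2}$ if the norm is Euclidean or the steps are centered Gaussian.
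\end{abstract}

\section{Introduction}
Let $\|\cdot\|$ be a norm on $\R^d$, let $X_1,X_2,\ldots$ be independent identically distributed random vectors in $\R^d$, and put
\[
  S_0=0,\qquad S_k=X_1+\cdots+X_k,\qquad \sZ_n=\{S_0,\ldots,S_n\}.
\]
The norm turns the path $\sZ_n$ into a finite metric space. All normalising factors are included in the steps, whose distribution may depend on $n$ and $d$. The \textit{Wiener spiral} $\W$ is the interval $[0,1]$ with the metric $\sqrt{|t-s|}$.

For the Euclidean norm, Kabluchko and Marynych \cite{KM} showed that $\sZ_n$ converges in probability to $\W$ as $n,d\to\infty$, for a wide class of normalised square integrable steps. Jin \cite{Jin} obtained the same limit for the $\ell_p$-norm, $p\in[1,\infty)$, when the components of a step are suitably normalised uncorrelated copies of a centered $2p$-integrable random variable. Heavy-tailed steps are treated in \cite{KMR,JM}, and set-indexed sums in \cite{JMM}.

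Convergence is meant in the \textit{Gromov--Hausdorff distance}. For compact metric spaces $(E,\rho)$ and $(E',\rho')$ it is given by
\[
  d_{GH}(E,E')=\frac12\inf_{\mathcal R}\ \sup_{(x,x'),(y,y')\in\mathcal R}|\rho(x,y)-\rho'(x',y')|,
\]
where $\mathcal R$ runs over the subsets of $E\times E'$ that project onto both factors, see \cite[Theorem~7.3.25]{BBI}. Denote
\[
  \Delta_n=d_{GH}\big((\sZ_n,\|\cdot\|),\W\big).
\]

The result of \cite{Jin} shows that the limit survives a change of the norm. We ask how small such a change can make $\Delta_n$. The limit theorems for paths in \cite{KM,Jin} do not provide a rate. However, for the Euclidean norm and independent identically distributed components with finite fourth moment, $\|S_n\|$ has relative fluctuations of order $d^{-1/2}$, see \cite[Theorem~3.1]{KM}. This suggests that $d^{-1/2}$ is a barrier for all random walks. It turns out that the true barrier is $d^{-1}\log d$.

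Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

\begin{theorem}[Lower bound]\label{thm:lower}
  For all $n\geq1$, $d\geq2$, every norm on $\R^d$ and every step distribution,
  \[
    \P\Big\{\Delta_n\geq c\Big(\frac1{\sqrt n}+\frac{\log d}{d}\Big)\Big\}\geq c.
  \]
\end{theorem}

\begin{theorem}[Matching example]\label{thm:upper}
  For every $d\geq2$, there exist a norm on $\R^d$ whose unit ball is a polytope and a compensated compound Poisson process $L$ in $\R^d$, with finitely many possible jumps, such that
  \[
    \E\sup_{0\leq s\leq t\leq1}\Big|\|L(t)-L(s)\|-\sqrt{t-s}\Big|\leq C\,\frac{\log d}{d}.
  \]
  For every $n\geq1$, the random walk $S_k=L(k/n)$ satisfies $\E\Delta_n\leq C(n^{-1/2}+d^{-1}\log d)$.
\end{theorem}

Hence, the infimum of $\E\Delta_n$ over all norms and step distributions is of order $n^{-1/2}+d^{-1}\log d$. The next result shows that going below $d^{-1/2}$ requires a non-Euclidean norm and, among centered walks, non-Gaussian steps. In particular, it applies for every $p$ to the walks from \cite{Jin} with independent normal components.

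\begin{theorem}[Euclidean norm or Gaussian steps]\label{thm:clt}
  Let $n,d\geq1$. Assume that the norm is Euclidean and the steps are arbitrary, or that the steps are centered Gaussian and the norm is arbitrary. Then $\P\{\Delta_n\geq cd^{-1/2}\}\geq c$.
\end{theorem}

We do not determine the best order for the $\ell_p$-norm with a given $p\neq2$ and arbitrary steps.

The logarithm has the same source in both bounds. If $\Delta_n$ is of order $\eps$, then the steps must have norm $O(\eps)$, so that at least of order $1/\eps$ of them are needed to travel the unit distance. In the example, the norm recognises which jumps make up an increment and cancels the fluctuation of their number. This costs about $\log(1/\eps)$ dimensions per jump. With fewer dimensions, one can add to the walk a short block of steps, biased along its displacement, which increases the norm too quickly and yet cannot be detected.

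Several ingredients are borrowed. Treating each scale separately goes back to Assouad \cite{Assouad}; see Kahane \cite{Kahane} for deterministic approximations of the spiral. The functionals that recognise a set of jumps are the least squares dual certificates of sparse recovery \cite{Fuchs,CT}, closely related to neighbourly polytopes \cite{DT}. The entropy bound for one summand conditioned on a symmetric statistic is in the spirit of Csisz\'ar \cite{Csiszar}. The Gaussian part of Theorem~\ref{thm:clt} is reduced to the known fact that a norm of a centered Gaussian vector has relative fluctuations of order at least $d^{-1/2}$; see \cite{PV} for background.

Section~\ref{sec:tools} collects four probabilistic estimates. Section~\ref{sec:lower} describes the walks whose paths are close to $\W$ and ends with the proofs of Theorems~\ref{thm:lower} and~\ref{thm:clt}. The example is constructed in Section~\ref{sec:upper}.

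\section{Probabilistic estimates}\label{sec:tools}
The first two lemmas are used for the lower bounds, and the other two for the example.

\begin{lemma}[Sums of bounded variables]\label{lem:bounded}
  Let $T$ be a finite sum of independent random variables with values in $[-\kappa,\kappa]$, $\kappa>0$, and let $v=(\E T^2)^{1/2}$. Then $\P\{T\geq\E T-2\kappa\}\geq1/16$. If $v\geq10\kappa$, then also $\P\{|T|>v/2\}\geq1/16$.
\end{lemma}

\begin{proof}
  Put $T_0=T-\E T$ and $\sigma^2=\E T_0^2$. Then $|\E T_0^3|\leq2\kappa\sigma^2$ and $\E T_0^4\leq3\sigma^4+4\kappa^2\sigma^2$. If $\sigma\leq2\kappa$, the first claim follows from Cantelli's inequality. Otherwise $\E T_0^4\leq4\sigma^4$, and H\"older's inequality gives $\E|T_0|\geq\sigma/2$. Thus
  \[
    \sigma/4\leq\E\max(T_0,0)\leq\sigma\,\P\{T_0>0\}^{1/2}.
  \]
  If $v\geq10\kappa$, then $\E T^4\leq3v^4+8\kappa v^3+4\kappa^2v^2\leq4v^4$. The second claim follows from the Paley--Zygmund inequality for $T^2$.
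\end{proof}

\begin{lemma}[Hiding one variable]\label{lem:hide}
  Let $M\geq2$ and let $W_1,\ldots,W_{2M+1}$ be independent identically distributed random elements. Let $g=g(W_1,\ldots,W_M;W_{2M+1})$ be bounded, nonnegative and symmetric in its first $M$ arguments, with $\E(g\mid W_1,\ldots,W_M)=1$. Then, for every event $H$ which is determined by $W_1,\ldots,W_{2M+1}$ and invariant under their permutations,
  \[
    |\E (g\one_H)-\P(H)|\leq M^{-1/4}+\frac{2(\E (g\log g)+1)}{\log M}.
  \]
\end{lemma}

\begin{proof}
  Let $\Sym$ denote averaging over all permutations of the $2M+1$ variables. The left-hand side is at most $\frac12\E|\Sym g-1|$. Put
  \[
    g'=g\one_{g\leq\sqrt M},\qquad h=g'-\E(g'\mid W_1,\ldots,W_M).
  \]
  Then $\E h^2\leq\sqrt M$. Since $x\log x\geq-1$,
  \[
    \tfrac12\E|g-1-h|\leq\E(g-g')\leq\frac{2(\E (g\log g)+1)}{\log M}.
  \]
  It therefore suffices to show that $\E(\Sym h)^2\leq\E h^2/(2M+1)$.

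  Since $\E(h\mid W_1,\ldots,W_M)=0$, every term in the Hoeffding decomposition of $h$ (see \cite[Section~11.4]{vdV}) involves $W_{2M+1}$. Thus
  \[
    h=\sum_{r=0}^M\ \sum_{B\subset\{1,\ldots,M\},\,|B|=r}h_r(W_B;W_{2M+1}),\qquad
    \E h^2=\sum_{r=0}^M\binom Mr\E h_r^2,
  \]
  where $h_r$ has mean zero in each argument. The same is true of its symmetrisation $\tilde h_r$ in all $r+1$ arguments, and $\E\tilde h_r^2\leq\E h_r^2$. The operator $\Sym$ maps $h_r(W_B;W_{2M+1})$ to the average of $\tilde h_r(W_D)$ over all subsets $D\subset\{1,\ldots,2M+1\}$ of size $r+1$. By orthogonality,
  \[
    \E(\Sym h)^2=\sum_{r=0}^M\binom Mr^2\binom{2M+1}{r+1}^{-1}\E\tilde h_r^2.
  \]
  The required bound follows from
  \[
    \binom{2M+1}{r+1}=\frac{2M+1}{r+1}\binom{2M}{r}\geq\frac{2M+1}{r+1}\,2^r\binom Mr\geq(2M+1)\binom Mr.\qedhere
  \]
\end{proof}

\begin{lemma}[Poisson counts]\label{lem:poisson}
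  Put $\gamma=4^{-10}$ and let $3\leq R\leq m\leq\lambda$. Consider a unit rate Poisson process. With probability at least $1-C(\lambda/m)e^{-R/64}$, the length $w$ of every interval $(s,t]\subset(0,\lambda]$ and the number $b$ of points in it satisfy
  \begin{align}
    |b-w|&\leq\sqrt{R\max(w,m)},\label{eq:P1}\\
    b&\leq\tfrac19\sqrt{mw}+R\qquad\text{if } w\leq\gamma m.\label{eq:P2}
  \end{align}
\end{lemma}

\begin{proof}
  An interval of length at most $v/2$ lies in one of the windows $(lv/2,lv/2+v]$ with integer $0\leq l\leq2\lambda/v$.

  If $2^{i-1}m<\max(w,m)\leq2^im$, $i\geq0$, use $v=2^{i+1}m$. At most $C\lambda/m$ windows arise in total. By the maximal form of Bernstein's inequality, the compensated count started at the left end of a window exceeds $x=\sqrt{Rv}/4$ in absolute value somewhere in the window with probability at most
  \[
    2\exp\big(-x^2/(2v+2x)\big)\leq2e^{-R/64}.
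  \]
  If this happens in no window, then \eqref{eq:P1} holds.

  If $4^{-i-1}m<w\leq4^{-i}m$, $i\geq10$, use $v=2\cdot4^{-i}m$. A failure of \eqref{eq:P2} requires a window with at least $z=2^{-i}m/18+R$ points. For a given window, this has probability at most $(ev/z)^z\leq2^{-(i-7)R}$. Finally,
  \[
    \sum_{i\geq10}(4^i\lambda/m+1)2^{-(i-7)R}\leq C(\lambda/m)2^{-3R}.\qedhere
  \]
\end{proof}

Let $m\geq9$ and $N\geq4m$ be integers, let $q=\lceil2000\,m\log N\rceil$, and let $u_1,\ldots,u_N$ be independent standard Gaussian vectors in $\R^q$. Denote by $\sS$ the family of sets $A\subset\{1,\ldots,N\}$ with $m/9\leq|A|\leq2m$. For $A\in\sS$, let $\phi_A$ be the vector of least Euclidean norm with
\[
  \langle\phi_A,u_i\rangle=1,\quad i\in A.
\]
Call $A\in\sS$ \textit{admissible} if $\|\phi_A\|_2\leq2\sqrt{|A|/q}$ and $|\langle\phi_A,u_i\rangle|\leq1/6$ for all $i\notin A$. Call a set $B\subset\{1,\ldots,N\}$ \textit{regular} if it is admissible or does not belong to $\sS$, and if
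\begin{equation}\label{eq:regular}
  \Big|\sum_{i\in B\setminus A}\langle\phi_A,u_i\rangle\Big|\leq\tfrac16\sqrt{|A|\,|B\setminus A|}\quad\text{for all admissible }A.
\end{equation}

\begin{lemma}[Regular sets]\label{lem:cert}
  Each fixed set $B$ is regular with probability at least $1-1/N$.
\end{lemma}

\begin{proof}
  For $a\leq q$, the least singular value of a $q\times a$ standard Gaussian matrix is less than $\sqrt q-\sqrt a-x$ with probability at most $e^{-x^2/2}$, see \cite[Theorem~II.13]{DS}. Taking $x=\sqrt q/4$ shows that a given $A\in\sS$ satisfies $\|\phi_A\|_2\leq2\sqrt{|A|/q}$ with probability at least $1-e^{-q/32}$.

  Condition on values of $(u_i)_{i\in A}$ for which this bound holds. Then $\langle\phi_A,u_i\rangle$, $i\notin A$, are independent centered normal variables with variance at most $4|A|/q$. Each exceeds $1/6$ in absolute value with probability at most $2e^{-q/(576m)}$. The inequality in \eqref{eq:regular} fails for this $A$ with probability at most $2e^{-q/288}$. Since $|\sS|\leq N^{2m}$, the probability that $B$ is not regular is at most
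  \[
    e^{-q/32}+2Ne^{-q/(576m)}+2N^{2m}e^{-q/288}\leq1/N.\qedhere
  \]
\end{proof}

\section{Random walks close to the Wiener spiral}\label{sec:lower}
The distance $\Delta_n$ does not record the order in which the points of $\sZ_n$ are visited. A priori, a walk close to $\W$ might make a long jump and fill the gap later, or move back and forth along the spiral. We first exclude such behaviour and arrive at the condition
\begin{equation}\label{eq:R}
  \|X_1\|\leq\kappa\ \text{ a.s.},\qquad
  \P\Big\{\big|\|S_m\|-\sqrt{m/n}\big|>\kappa\Big\}\leq0.01\quad\text{for all }\frac n5\leq m\leq\frac n2.
\end{equation}

\begin{theorem}[Small steps and concentration of the norm]\label{thm:rigid}
  There are absolute constants $\eta\in(0,1)$ and $K\geq1$ with the following property. Assume that
  \begin{equation}\label{eq:close}
    0<\eps\leq\eta\qquad\text{and}\qquad\P\{\Delta_n\geq\eps\}\leq\eta.
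  \end{equation}
  Then there is a random walk which satisfies \eqref{eq:R} with $\kappa=K\eps$ and coincides with the given one up to time $n$ with probability at least $0.99$.
\end{theorem}

Let $\sZ$ be a finite subset of a normed space with $d_{GH}(\sZ,\W)<\eps$. Choosing one partner for each point of $\sZ$ in a suitable $\mathcal R$ yields a map $\psi:\sZ\to[0,1]$ such that
\begin{equation}\label{eq:chart}
  \Big|\|z-z'\|-\sqrt{|\psi(z)-\psi(z')|}\Big|\leq2\eps,\quad z,z'\in\sZ,
\end{equation}
and every point of $[0,1]$ is within $4\eps^2$ of $\psi(\sZ)$. We call such a map a \textit{chart}. By \eqref{eq:chart},
\begin{equation}\label{eq:chart2}
  \Big|\|z-z'\|^2-|\psi(z)-\psi(z')|\Big|\leq4\eps(\|z-z'\|+\eps).
\end{equation}
Furthermore, $8\eps^2|\sZ|\geq1$, so that always
\begin{equation}\label{eq:n}
  \Delta_n\geq\frac1{4\sqrt n}.
\end{equation}

Three lemmas lead to Theorem~\ref{thm:rigid}.

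\begin{lemma}[Absence of parallelograms]\label{lem:par}
  There is an absolute constant $\delta\in(0,1)$ such that the following holds in every normed space. Let $\sZ$ be finite with $d_{GH}(\sZ,\W)<\eps$, and let $\|y\|\geq\eps/\delta$ and $\|y\|/4\leq\|u\|\leq3\|y\|$. Then the points $0,u,u+y,y$ cannot all be within $\delta\|y\|$ of $\sZ$.
\end{lemma}

\begin{proof}
  Suppose that counterexamples exist for a sequence $\delta\to0$. Let $z_0,\ldots,z_3\in\sZ$ approximate the four points, and put $p_i=(\psi(z_i)-\psi(z_0))/\|y\|^2$. Then $\sqrt{|p_i-p_j|}$ is within $4\delta$ of the distance between the corresponding vertices divided by $\|y\|$. Pass to a convergent subsequence. Since $\|u+y\|+\|u-y\|\geq2\max(\|u\|,\|y\|)$, the limits satisfy, for some $s\in[1/16,9]$,
  \begin{gather*}
    |p_0-p_1|=|p_2-p_3|=s,\qquad|p_1-p_2|=|p_3-p_0|=1,\\
    \sqrt{|p_0-p_2|}+\sqrt{|p_1-p_3|}\geq2\sqrt{\max(1,s)}.
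  \end{gather*}
  Each of $|p_0-p_2|$ and $|p_1-p_3|$ equals $1+s$ or $|1-s|$. If both were $1+s$, the sequence $p_0,\ldots,p_3$ would be monotone, giving $|p_3-p_0|=1+2s$. Hence the last sum is at most $\sqrt{1+s}+\sqrt{|1-s|}$. By strict concavity this is less than $2\sqrt{\max(1,s)}$, a contradiction.
\end{proof}

Fix this $\delta$. Say that the walk \textit{reaches $y$ in $l$ steps} if $\|S_i-y\|\leq\delta\|y\|/2$ for some $i\leq l$. Until the end of the proof of Theorem~\ref{thm:rigid}, we assume \eqref{eq:close} with $\eta$ sufficiently small. By \eqref{eq:n}, $n\geq1/(16\eps^2)$ is then large. The constants in $O(\cdot)$ are absolute and do not depend on $\eta$. We write $o(1)$ for a quantity that tends to zero as $\eta\to0$, uniformly in everything else, and \textit{with high probability} means with probability $1-o(1)$.

\begin{lemma}[Absence of long steps]\label{lem:steps}
  There is an absolute constant $K_1$ such that
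  \[
    n\P\{\|X_1\|>K_1\eps\}\leq\sqrt\eta.
  \]
\end{lemma}

\begin{proof}
  Fix an integer $Q$ with $3/\sqrt Q\leq\delta/8$, and let $K_1$ be sufficiently large in terms of $Q$. Put $\beta=\sqrt\eta$ and suppose that the claim fails. Then there is an $r\geq K_1\eps$ with
  \[
    \P\{\|X_1\|>r\}\leq\beta/n\leq\P\{\|X_1\|\geq r\}.
  \]
  Write the step distribution as $\mu=(1-\beta/n)\mu_0+(\beta/n)\mu_1$, where $\mu_0,\mu_1$ are probability measures and $\mu_1$ is carried by $\{\|x\|\geq r\}$. With probability at least $\beta/8$, exactly one of the $n$ steps is drawn from $\mu_1$ and its index lies in $(n/3,2n/3]$. Given this event, $\Delta_n\geq\eps$ has probability at most $8\beta$. Replacing $\mu_0$ by $\mu$ in the remaining steps changes probabilities by at most $\beta$. Hence there are an index $k\in(n/3,2n/3]$ and a vector $x$ with $\rho=\|x\|\geq r$ such that the independent sets
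  \[
    P=\{S_i-S_{k-1}:0\leq i<k\},\qquad F=\{x+S_i-S_k:k\leq i\leq n\}
  \]
  satisfy $d_{GH}(P\cup F,\W)<\eps$ with probability at least $1-9\beta$. Call this event $G$.

  Consider the deterministic sets
  \[
    E_i=\Big\{z:\ \|z\|^2\leq\frac{i+1}Q\rho^2,\quad\|z-x\|^2\leq\frac{Q-i+1}Q\rho^2\Big\},\quad0\leq i\leq Q.
  \]
  On $G$, take a chart of $P\cup F$ and put $\chi=\pm(\psi-\psi(0))/\rho^2$, with the sign for which $\chi(x)\geq0$. By \eqref{eq:chart} and \eqref{eq:chart2}, the numbers $\|z-z'\|^2/\rho^2$ and $|\chi(z)-\chi(z')|$ differ by $O(1/K_1)$ whenever one of them is at most $4$. In particular, $\chi(x)=1+O(1/K_1)$. For each $i$, some $z\in P\cup F$ has $\chi(z)=i/Q+O(1/K_1)$, and this point belongs to $E_i$. Conversely, all $z\in(P\cup F)\cap E_i$ satisfy $|\chi(z)-i/Q|\leq2/Q$. Thus, on $G$, the set $P\cup F$ meets every $E_i$, and its points in $E_i$ are within $3\rho/\sqrt Q\leq\delta\rho/8$ of its points in $E_{i+1}$.

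  By independence,
  \[
    \P\{P\cap E_i=\emptyset\}\,\P\{F\cap E_i=\emptyset\}\leq9\beta.
  \]
  Note that $0\in P\cap E_0$ and $x\in F\cap E_Q$. Take the largest $i<Q$ with $\P\{P\cap E_i=\emptyset\}\leq3\sqrt\beta$. Then $\P\{F\cap E_{i+1}=\emptyset\}\leq3\sqrt\beta$. Let $\zeta$ be the first point of $P$ in $E_i$, and $\zeta'$ the first point of $F$ in $E_{i+1}$, with the values $0$ and $x$ if there are none. These points are independent and, with high probability, within $\delta\rho/8$ of each other. By Fubini's theorem, there is a deterministic $z$ such that both are within $\delta\rho/4$ of $z$ with high probability.

  The sets $-P$ and $F-x$ are distributed as $\sZ_{k-1}$ and $\sZ_{n-k}$. One of the vectors $-z$ and $z-x$ has norm at least $\rho/2$; call it $y$. We have shown that, with high probability, the original walk reaches the deterministic point $y$ in $l=\lfloor2n/3\rfloor$ steps.

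  Let $T$ be the first time when $\|S_T\|\geq\|y\|/4$. Since $l\leq2(n-l)$, reaching $y$ in $l$ steps requires a displacement of at least $\|y\|/4$ during one of the first two blocks of $n-l$ steps. Hence $\P\{T>n-l\}^2=o(1)$. With probability at least $1-\beta$, all $n$ steps have norm at most $r\leq2\|y\|$. So, with high probability, $T\leq n-l$ and $u=S_T$ satisfies $\|y\|/4\leq\|u\|\leq3\|y\|$. By the strong Markov property at $T$, with high probability all of $0,u,u+y,y$ are within $\delta\|y\|$ of $\sZ_n$. As $\|y\|\geq K_1\eps/2\geq\eps/\delta$, this contradicts Lemma~\ref{lem:par} and \eqref{eq:close}.
\end{proof}

Now replace each $X_i$ by $X_i\one_{\|X_i\|\leq K_1\eps}$, keeping the notation. This changes the first $n$ steps with probability at most $\sqrt\eta$, so that $\P\{\Delta_n\geq\eps\}=o(1)$ for the new walk. Given a chart of $\sZ_n$, let $I_{j,l}$ be the smallest interval containing $\psi(S_j),\ldots,\psi(S_l)$, and let $|I|$ denote the length of an interval $I$.

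\begin{lemma}[Separation of the past and the future]\label{lem:cut}
  For each $0\leq j\leq n$, there is an event $G_j$ of probability $1-o(1)$ on which $\Delta_n<\eps$ and $|I_{0,j}\cap I_{j,n}|\leq2\eps$ for every chart.
\end{lemma}

\begin{proof}
  The reversed walk $S_n-S_{n-i}$, $0\leq i\leq n$, has the same distribution and an isometric path, so we may assume that $n-j\leq n/2$. Let $\|y\|\geq\eps/\delta$. If the walk reaches $y$ in $n-j$ steps and the restarted walk does so again, then $0,y,2y$ are within $\delta\|y\|$ of $\sZ_n$. The strong Markov property and Lemma~\ref{lem:par} with $u=y$ give
  \begin{equation}\label{eq:reach}
    \P\{\text{the walk reaches $y$ in $n-j$ steps}\}\leq\P\{\Delta_n\geq\eps\}^{1/2}=o(1).
  \end{equation}

  Let $P^*$ be the set of those points $S_i-S_j$, $i\leq j$, whose norm is within $3\eps$ of $\sqrt\eps$. If $\Delta_n<\eps$, the corresponding values $\psi(S_i)$ are within $O(\eps^{3/2})$ of one of the two numbers $\psi(S_j)\pm\eps$. Then $P^*$ is covered by at most two balls of radius $C\eps^{3/4}$ with centres in $P^*$. Condition on $X_1,\ldots,X_j$. If there is no such cover, then $\Delta_n\geq\eps$. Otherwise, fix one.

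  Suppose that $|I_{0,j}\cap I_{j,n}|>2\eps$ for some chart. This intersection contains $\psi(S_j)$, and hence one of the numbers $\psi(S_j)\pm\eps$. Consecutive values $\psi(S_i)$ differ by $O(\eps^2)$, so this number is within $O(\eps^2)$ of both $\psi(S_i)$ and $\psi(S_{i'})$ for some $i\leq j\leq i'$. Then $S_i-S_j\in P^*$ and $\|S_{i'}-S_i\|=O(\eps)$. For small $\eps$, it follows that the walk restarted at time $j$ reaches one of the centres in $n-j$ steps. The centres have norm at least $\sqrt\eps/2\geq\eps/\delta$, so \eqref{eq:reach} bounds the conditional probability of this event by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
  Let $D_{j,l}$ be the squared diameter of $\{S_j,\ldots,S_l\}$. If $\Delta_n<\eps$, then $D_{j,l}=|I_{j,l}|+O(\eps)$ by \eqref{eq:chart2}. Therefore, on $G_j$,
  \begin{equation}\label{eq:add}
    D_{0,l}=D_{0,j}+D_{j,l}+O(\eps)\quad(j\leq l\leq n),\qquad D_{0,n}=1+O(\eps).
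  \end{equation}
  The variables $D_{0,j}$ and $D_{j,n}$ are independent and their sum is $1+O(\eps)$ with high probability. By Fubini's theorem, there is a number $a_j$ such that $D_{0,j}=a_j+O(\eps)$ with high probability. Since $D_{j,l}$ is distributed as $D_{0,l-j}$, \eqref{eq:add} shows that the numbers $e_j=a_j-j/n$ satisfy
  \[
    e_l=e_j+e_{l-j}+O(\eps),\qquad e_n=O(\eps).
  \]
  Let $e^*=\max_{j\leq n/2}|e_j|$. Taking $l=n$ gives $|e_j|\leq e^*+O(\eps)$ for all $j\leq n$. Taking $l=2j$ then gives $2e^*\leq e^*+O(\eps)$. Hence, for each given pair $j\leq l$, we have $D_{j,l}=(l-j)/n+O(\eps)$ with high probability.

  Let $n/5\leq m\leq n/2$, $j=\lceil n/4\rceil$ and $l=j+m$. With high probability, the intervals $I_{0,j}$, $I_{j,l}$, $I_{l,n}$ have lengths at least $1/6$, and their pairwise intersections have lengths at most $2\eps$. The intersection $I_{0,j}\cap I_{j,l}$ contains $\psi(S_j)$. Being shorter than both intervals, it also contains an endpoint of $I_{j,l}$ beyond which $I_{0,j}$ extends by at least $1/6-2\eps$. The same applies to $I_{l,n}$ and $\psi(S_l)$. These two endpoints are different, since $|I_{0,j}\cap I_{l,n}|\leq2\eps$. Thus, with high probability,
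  \[
    \|S_l-S_j\|^2=|\psi(S_l)-\psi(S_j)|+O(\eps)=D_{j,l}+O(\eps)=m/n+O(\eps).
  \]
  As $S_l-S_j$ is distributed as $S_m$, the truncated walk satisfies \eqref{eq:R} with $\kappa=K\eps$ when $K$ is large and $\eta$ is small.
\end{proof}

The dimension enters in the next result.

\begin{theorem}[Dimension required for concentration]\label{thm:plant}
  There is an absolute constant $c_1>0$ such that, if a random walk in a $d$-dimensional normed space satisfies \eqref{eq:R} with $1/n\leq\kappa\leq c_1$, then
  \[
    d\geq c_1\kappa^{-1}\log(1/\kappa).
  \]
\end{theorem}

\begin{proof}
  Put $M=\lfloor1/(100\kappa)\rfloor$, $k=\lceil n/(5M)\rceil$ and $t=2Mk/n$. If $c_1$ is small, then $M$ is large. Since $M\leq n/100$, we have $n/5\leq Mk$ and $(2M+1)k\leq n/2$. In particular, $t\geq2/5$. Denote
  \[
    U=S_{Mk},\qquad V=S_{2Mk}-S_{Mk}.
  \]

  By the volume bound for nets, the unit ball can be partitioned into at most $81^d$ Borel cells of diameter at most $1/20$. Add its complement as one more cell, and let $Z$ be the index of the cell containing $U$. The entropy of $Z$ is at most $5d$. Let $\mu$ be the distribution of $X_1$, and $\mu_z$ its conditional distribution given $Z=z$. Given the walk, sample $Y_1,\ldots,Y_k$ independently from $\mu_Z$, and put $Y=Y_1+\cdots+Y_k$. We compare $U+V+Y$ with $S_{(2M+1)k}$.

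  First, adding $Y$ increases the norm too much. Since $X_1,\ldots,X_{Mk}$ are exchangeable given $Z$, the conditional mean of $Y$ given the walk is $\E(U\mid Z)/M$. If $\|U\|\leq1$, it is within $1/(20M)$ of $U/M$. Let $\varphi$ be a linear functional of norm at most one with $\varphi(U+V)=\|U+V\|$, chosen as a Borel function of $U+V$. Exchanging $U$ and $V$ shows that $\varphi(U)\geq\|U+V\|/2$ with probability at least $1/2$. By \eqref{eq:R}, with probability at least $0.48$,
  \[
    \varphi(U)\geq\tfrac12\|U+V\|,\qquad\|U\|\leq1,\qquad\|U+V\|\geq\sqrt t-\kappa.
  \]
  Given the walk, $\varphi(Y)$ is a sum of independent variables with values in $[-\kappa,\kappa]$. Hence, by Lemma~\ref{lem:bounded}, with probability at least $0.48/16=0.03$,
  \begin{align*}
    \|U+V+Y\|\geq\|U+V\|+\varphi(Y)
    &\geq(\sqrt t-\kappa)\Big(1+\frac1{2M}\Big)-\frac1{20M}-2\kappa\\
    &>\sqrt t\Big(1+\frac1{4M}\Big)+\kappa\geq\sqrt{\frac{(2M+1)k}n}+\kappa.
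  \end{align*}
  Here we used $\sqrt t\geq0.6$ and $\kappa\leq1/(100M)$. On the other hand, \eqref{eq:R} gives $\P(H)\leq0.01$ for the event
  \[
    H=\Big\{\|S_{(2M+1)k}\|>\sqrt{(2M+1)k/n}+\kappa\Big\}.
  \]

  Second, we bound the difference of these two probabilities. Let $W_1,\ldots,W_{2M+1}$ be the consecutive blocks of $k$ steps of the walk. The event $H$ is invariant under their permutations. The distribution of $(W_1,\ldots,W_{2M},(Y_1,\ldots,Y_k))$ has the bounded density
  \[
    g=\prod_{i=1}^k\frac{d\mu_Z}{d\mu}(X_{2Mk+i})
  \]
  with respect to that of $(W_1,\ldots,W_{2M+1})$. It satisfies the assumptions of Lemma~\ref{lem:hide}, and we have just shown that $\E(g\one_H)\geq0.03$. Moreover, $\E(g\log g)=k\,\mathrm I(X_1;Z)$, where $\mathrm I$ is the mutual information. By symmetry and independence of the steps,
  \[
    Mk\,\mathrm I(X_1;Z)=\sum_{i=1}^{Mk}\mathrm I(X_i;Z)\leq\mathrm I(X_1,\ldots,X_{Mk};Z)\leq5d.
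  \]
  Lemma~\ref{lem:hide} now yields
  \[
    0.02\leq M^{-1/4}+\frac2{\log M}+\frac{10d}{M\log M}.
  \]
  For sufficiently large $M$, this implies $d\geq10^{-3}M\log M$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
  Let $\eps=c_0d^{-1}\log d$ with a small absolute constant $c_0$, and suppose that $\P\{\Delta_n\geq\eps\}\leq\eta$. Put $\kappa=K\eps$. By \eqref{eq:n}, $n\geq1/(16\eps^2)\geq1/\kappa$. Also $\kappa\leq c_1$ and $1/\kappa\geq d/\log d\geq\sqrt d$. Theorems~\ref{thm:rigid} and~\ref{thm:plant} give
  \[
    d\geq\frac{c_1d}{Kc_0\log d}\cdot\frac{\log d}2,
  \]
  which is false if $c_0<c_1/(2K)$. Hence $\P\{\Delta_n\geq\eps\}>\eta$. Together with \eqref{eq:n}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
  Let $\eps=c_0d^{-1/2}$ and $\kappa=K\eps$, and suppose that $\P\{\Delta_n\geq\eps\}\leq\eta$. In both cases we show that $\kappa\geq cd^{-1/2}$, which is a contradiction for small $c_0$. Put $m=\lfloor n/4\rfloor$, so that $m/n\in[1/5,1/4]$ by \eqref{eq:n}.

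  Let the steps be centered Gaussian. By Theorem~\ref{thm:rigid}, $\|S_m\|$ is within $\kappa$ of $\sqrt{m/n}$ with probability at least $0.98$. For $s=1+10\kappa$, the total variation distance between the distributions of $sS_m$ and $S_m$ is therefore at least $0.96$. The relative entropy of the first with respect to the second is at most $\frac d2(s^2-1-2\log s)\leq100\kappa^2d$. Pinsker's inequality gives $\kappa\geq cd^{-1/2}$.

  Let the norm be Euclidean. Pass to the walk provided by Theorem~\ref{thm:rigid}, and put $U=S_m$ and $V=S_{2m}-S_m$. By \eqref{eq:R} and polarisation, $|\langle U,V\rangle|\leq C\kappa$ with probability at least $0.97$. By Markov's inequality, the set
  \[
    E=\big\{u:\ 1/3\leq\|u\|\leq1,\ \ \P\{|\langle u,V\rangle|>C\kappa\}<1/16\big\}
  \]
  satisfies $\P\{U\notin E\}\leq0.01+16\cdot0.03<1/2$. For $u\in E$, the second part of Lemma~\ref{lem:bounded} yields $\E\langle u,V\rangle^2=O(\kappa^2)$. Thus the matrix $\Sigma=\E(UU^\top\one_{U\in E})$ satisfies
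  \[
    18^{-2}\leq(\tr\Sigma)^2\leq d\tr\Sigma^2=d\,\E\big(\langle U,V\rangle^2\one_{U\in E}\one_{V\in E}\big)=O(d\kappa^2).\qedhere
  \]
\end{proof}

\section{Construction of an optimal random walk}\label{sec:upper}
We first construct a process whose increments have almost the right length on one time scale and are not much too long on any other. A seminorm is called \textit{polyhedral} if it is the maximum of the absolute values of finitely many linear functionals.

\begin{theorem}[Approximation on one time scale]\label{thm:scale}
  There is an absolute constant $c_2>0$ with the following property. Let $m\geq9$ be an integer, $\tau\in(0,1]$, $\lambda=m/\tau$, and let $N\geq\lambda^3$ be an integer. In a space of dimension at most $Cm\log N$, there exist a polyhedral seminorm and a compensated compound Poisson process $L$ with finitely many possible jumps such that the least $\xi\geq0$ for which
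  \begin{align*}
    \|L(t)-L(s)\|&\leq\sqrt{t-s}+\xi&&\text{for all }0\leq s\leq t\leq1,\\
    \|L(t)-L(s)\|&\geq\sqrt{t-s}-\xi&&\text{if, in addition, }\tau/4\leq t-s\leq\tau,
  \end{align*}
  satisfies $\E\xi^2\leq C\lambda^2$ and
  \begin{equation}\label{eq:tail}
    \P\Big\{\xi>\frac{CR}{\sqrt{m\lambda}}\Big\}\leq\frac C\tau e^{-R/64}+\frac{4\lambda^2}N,\qquad3\leq R\leq c_2m.
  \end{equation}
\end{theorem}

\begin{proof}
  Take $u_1,\ldots,u_N\in\R^q$ as in Lemma~\ref{lem:cert}. Independently, take a Poisson process of rate $\lambda$ and give its points independent labels, uniform on $\{1,\ldots,N\}$. Let $\nu(t)$ be the number of points in $(0,t]$ and let $i_1,i_2,\ldots$ be the successive labels.

  Let $H$ be the event that the labels in $(0,1]$ are distinct and that the set of labels in every interval $(s,t]\subset(0,1]$ is regular. There are $\binom{\nu(1)}2$ pairs of points and at most $\binom{\nu(1)+1}2$ nonempty sets to consider. By Lemma~\ref{lem:cert},
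  \[
    \P(H^c)\leq\E\nu(1)^2/N\leq2\lambda^2/N.
  \]
  By Markov's inequality and Lemma~\ref{lem:cert}, we can fix $u_1,\ldots,u_N$ so that the full set $\{1,\ldots,N\}$ is regular and the conditional probability of $H^c$ is at most $4\lambda^2/N$. From now on these vectors are deterministic.

  On $\R^q\times\R$, define
  \[
    f_A(u,y)=\frac{\langle\phi_A,u\rangle-y/2}{\sqrt{|A|\lambda}},\qquad
    \|(u,y)\|=\max_{A\text{ admissible}}|f_A(u,y)|,
  \]
  where an empty maximum is zero, and put
  \[
    \tilde L(t)=\Big(\sum_{l=1}^{\nu(t)}u_{i_l},\ \nu(t)-\lambda t\Big),\qquad L(t)=\tilde L(t)-t\,\E\tilde L(1).
  \]
  Since the full set is regular, $|\sum_{i\leq N}\langle\phi_A,u_i\rangle|\leq2\sqrt{|A|N}$ for admissible $A$. Hence
  \begin{equation}\label{eq:mean}
    \|\E\tilde L(1)\|\leq2\sqrt{\lambda/N}\leq2/\sqrt{m\lambda}.
  \end{equation}
  Since $|\langle\phi_A,u_i\rangle|\leq1$ for all $i$ and all admissible $A$, we also have $\xi\leq2+\nu(1)+\lambda$. This gives the bound on $\E\xi^2$.

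  Put $c_2=10^{-4}\gamma^2$ and let $3\leq R\leq c_2m$. Assume that $H$ occurs and that \eqref{eq:P1} and \eqref{eq:P2} hold for the Poisson process with time multiplied by $\lambda$. By Lemma~\ref{lem:poisson}, the probability that this fails is at most the right-hand side of \eqref{eq:tail}. In view of \eqref{eq:mean}, it remains to prove the two inequalities of the theorem with $\tilde L$ in place of $L$ and $CR/\sqrt{m\lambda}$ in place of $\xi$.

  Fix $s<t$ and an admissible $A$. Let $B$ be the set of labels in $(s,t]$, and denote
  \[
    a=|A|=\alpha^2,\qquad b=|B|=\beta^2,\qquad w=\lambda(t-s)=\omega^2,
  \]
  with $\alpha,\beta,\omega\geq0$. Note that $\alpha\geq\sqrt m/3$. We have to compare $\omega$ with
  \[
    \Phi=\sqrt\lambda\,f_A\big(\tilde L(t)-\tilde L(s)\big)=\frac{\Gamma}{\alpha}-\frac{b-w}{2\alpha},
    \qquad\text{where }\Gamma=\sum_{i\in B}\langle\phi_A,u_i\rangle.
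  \]

  If $w\leq\gamma m$, then $|\Gamma|\leq b$ and \eqref{eq:P2} give
  \[
    \alpha|\Phi|\leq\tfrac32b+\tfrac12w\leq\tfrac13\sqrt{mw}+\tfrac32R,
  \]
  so that $|\Phi|\leq\omega+CR/\sqrt m$.

  Let $w>\gamma m$. By \eqref{eq:P1},
  \begin{equation}\label{eq:h}
    h=|\beta-\omega|\leq\frac{|b-w|}{\omega}\leq\sqrt{R/\gamma}\leq\frac{\sqrt{\gamma m}}{100}.
  \end{equation}
  In particular, $h\leq\omega/100$ and $2h\leq\min(\alpha,\beta)$. Put $r=|B\setminus A|$. Since $A$ is admissible and $B$ is regular,
  \[
    |\Gamma-(b-r)|\leq\tfrac16\min(r,\sqrt{ar}).
  \]
  Thus $\Gamma\geq-\alpha\beta/6$, and
  \[
    -\Phi\leq\frac\beta6+\frac{h(\beta+\omega)}{2\alpha}\leq\frac\beta6+\frac{\beta+\omega}4\leq\omega.
  \]
  For the upper bound, we claim that
  \begin{equation}\label{eq:penalty}
    \Gamma\leq\alpha\beta-\tfrac12\min(\alpha,\beta)\,|\alpha-\beta|.
  \end{equation}
  If $b\leq a$, this follows from $\Gamma\leq b=\alpha\beta-\beta(\alpha-\beta)$. Let $b>a$. The function $r\mapsto b-r+\frac16\min(r,\sqrt{ar})$ decreases and $r\geq b-a$, so
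  \[
    \Gamma\leq a+\tfrac16\min\big(b-a,\sqrt{a(b-a)}\big).
  \]
  The first term of the minimum is at most $3\alpha(\beta-\alpha)$ if $\beta\leq2\alpha$, and the second is at most $2\alpha(\beta-\alpha)$ if $\beta\geq2\alpha$. Since $a=\alpha\beta-\alpha(\beta-\alpha)$, this proves \eqref{eq:penalty}.

  Now combine \eqref{eq:penalty} with the identity
  \[
    \beta-\frac{\beta^2-\omega^2}{2\alpha}=\omega+\frac{(\beta-\omega)^2}{2\alpha}+\frac{(\beta-\omega)(\alpha-\beta)}\alpha.
  \]
  The last term is of first order in the fluctuation $\beta-\omega$, but it is absorbed by the negative term in \eqref{eq:penalty}:
  \[
    \Phi\leq\omega+\frac{h^2}{2\alpha}+\frac{|\alpha-\beta|}\alpha\Big(h-\frac12\min(\alpha,\beta)\Big)
    \leq\omega+\frac{h^2}{2\alpha}\leq\omega+\frac{CR}{\sqrt m}.
  \]
  Thus $|\Phi|\leq\omega+CR/\sqrt m$ in all cases. Dividing by $\sqrt\lambda$ and maximising over $A$ gives the first inequality.

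  Finally, let $\tau/4\leq t-s\leq\tau$. Then $m/4\leq w\leq m$, and \eqref{eq:h} implies $m/9\leq b\leq2m$. Being regular, $B$ is therefore admissible. The choice $A=B$ gives $\Phi=(b+w)/(2\sqrt b)\geq\omega$, which is the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
  Let $J\geq1$ be an integer and $\eps=2^{-J}$. Put $C_0=\lceil1000/c_2\rceil$, $N=C_0^3\,2^{24J}$, and
  \[
    \tau_j=4^{-j},\qquad m_j=C_0(j+1)2^{J-j},\qquad\lambda_j=m_j/\tau_j,\qquad0\leq j\leq J.
  \]
  Then
  \[
    c_2m_j\geq1000(J+1),\qquad\sqrt{m_j\lambda_j}=\frac{C_0(j+1)}\eps,\qquad\lambda_j\leq C_0\eps^{-3},\qquad\sum_{j=0}^Jm_j\leq\frac{4C_0}\eps.
  \]
  In particular, $N\geq\lambda_j^3$ and $\lambda_j^2/N\leq\eps^{18}$. Apply Theorem~\ref{thm:scale} to each triple $(m_j,\tau_j,N)$, obtaining independent processes $L_j$ with errors $\xi_j$. Equip the direct sum of their spaces with the maximum of the seminorms, and let $L=(L_0,\ldots,L_J)$. The dimension is at most $C_1J2^J$ for an absolute constant $C_1$.

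  Every $t-s\in[\eps^2,1]$ belongs to one of the intervals $[\tau_j/4,\tau_j]$. Hence, with $\xi=\max_j\xi_j$,
  \begin{equation}\label{eq:sup}
    \sup_{0\leq s\leq t\leq1}\Big|\|L(t)-L(s)\|-\sqrt{t-s}\Big|\leq\xi+\eps.
  \end{equation}
  For $x\geq128$, use \eqref{eq:tail} with $R=\min(x(j+1),1000(J+1))$ to obtain
  \[
    \P\{\xi>Cx\eps\}\leq C\sum_{j=0}^J\big(4^je^{-x(j+1)/64}+\eps^{18}\big)\leq Ce^{-x/64}+C\eps^{17}.
  \]
  Furthermore, $\E\xi^2\leq C\sum_j\lambda_j^2\leq C\eps^{-7}$. Therefore,
  \[
    \E\xi\leq\int_0^{\eps^{-8}}\P\{\xi>y\}\,dy+\eps^8\,\E\xi^2\leq C\eps.
  \]

  If $d<2C_1$, the required bound holds for the zero process and the $\ell_\infty$-norm. Otherwise, take the largest $J$ with $C_1J2^J\leq d$, so that $\eps\leq Cd^{-1}\log d$. Pass to the quotient by the kernel of the seminorm. Then bring the dimension up to $d$ by taking the maximum with the $\ell_\infty$-norm of additional coordinates, in which $L$ vanishes. This gives a polyhedral norm on $\R^d$ and does not change the left-hand side of \eqref{eq:sup}. The first statement follows.

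  For $S_k=L(k/n)$, use $\mathcal R=\{(S_{\lfloor nt\rfloor},t):t\in[0,1]\}$ in the definition of $d_{GH}$. Since $(\lfloor nt\rfloor-\lfloor ns\rfloor)/n$ differs from $t-s$ by at most $1/n$, the quantity $2\Delta_n$ is bounded by $n^{-1/2}$ plus the left-hand side of \eqref{eq:sup}. Taking expectations gives the second statement.
\end{proof}

\end{document}
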